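\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}[2]{\Delta(#1\mid #2)}

\title{\bfseries When is Pandora's rule optimal?\\
A short proof of the Olszewski--Weber theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Weitzman's search model an agent pays to open boxes, one at a time,
and keeps the best prize she finds. Olszewski and Weber let her
utility be a symmetric, submodular function of every prize found. They
proved that a generalized Pandora's rule can be optimal for all costs
and prize distributions only if this utility is a function of the best
prize plus an additive function of all the prizes.

We prove their theorem in under a page. The proof examines only the
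first move of the rule, in two problems with no randomness. These
yield one inequality, from which the whole conclusion can be read
off. For completeness we also prove their two sufficiency theorems,
and show that their convention about ties cannot be dropped.
\end{abstract}

\section{Weitzman's problem with a general utility}

\subsection{Searching for prizes}

In the search problem of Weitzman \cite{Weit79}, Pandora faces $n$
closed boxes. Box $i$ costs $c_i\geq0$ to open and holds a prize
$x_i^o\geq 0$. The prizes are independent, with known distributions
$F_i$. Pandora opens boxes one by one, deciding after each what to do
next. If she stops having opened the set $S$, and found the prizes
$x_S^o=(x_i^o,\ i\in S)$, her reward is
\[
u(x_S^o)-\sum_{i\in S}c_i ,
\]
whose expected value she seeks to maximize.

Weitzman took $u$ to be the maximum of its arguments, and showed that
an optimal policy is obtained by ranking the boxes by reservation
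values. Olszewski and Weber \cite{OW15} extended this policy to
utilities that depend on all the prizes found, and answered the
following question.

\paragraph{Question 1} {\itshape Which utilities $u$ make the extended
policy optimal, whatever the costs and distributions?}\medskip

Our purpose is to give a simpler proof of their answer.

\subsection{The generalized rule}

For a finite vector of prizes $a$ and a further prize $x$, write
\[
\D{x}{a}=u(a,x)-u(a)
\]
for the marginal utility of $x$. When the prizes found so far are $a$,
the \emph{reservation value} of an unopened box $i$ is
\begin{equation}\label{eq:res}
x_i^*(a)=\min\{y\geq0:\ E\,\D{x_i^o}{a,y}\leq c_i\},
\end{equation}
or $\infty$ if there is no such $y$. We call $x_i^*(\varnothing)$ the
\emph{initial} reservation value.

\begin{definition}[Generalized Pandora's rule]
Stop if every unopened box has reservation value $0$. Otherwise open
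any one whose reservation value is greatest, and repeat.
\end{definition}

As in \cite{OW15}, the rule is called optimal if it is optimal however
ties are broken, including ties at $\infty$. The proof in
\cite[Appendix C]{OW15} relies on this convention, and
Section~\ref{sec:ties} shows that the theorem would be false if ties
could be broken favourably.

\subsection{The class of utility functions}

The utility $u$ is defined on nonnegative vectors of every finite
length. The standing assumption of \cite{OW15}, in force throughout,
is the following.

\begin{assumption}\label{ass:1}
The function $u$ is continuous, nonnegative, symmetric and
nondecreasing. It is submodular, meaning that
$u(a\vee b)+u(a\wedge b)\leq u(a)+u(b)$ for vectors of equal
length. Also $u(\varnothing)=0$ and $u(a,0)=u(a)$.
\end{assumption}

Thus $\D{x}{a}$ is nonnegative and nondecreasing in $x$. Moreover,
\begin{equation}\label{eq:dim}
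\text{$\D{x}{a}$ does not increase when an entry of $a$ is raised or
a new one is appended.}
\end{equation}
To see this, apply submodularity to $(a,x)$ and $(a',0)$, where
$a\leq a'$, and note that appending an entry is the same as raising
it from $0$.

\begin{definition}\label{def:spr}
The utility $u$ is \emph{strongly Pandora's rule compatible} (SPR) if
there is a function $f$ for which
\begin{equation}\label{eq:spr}
u(x_1,\dots,x_k)=u(x_1)+f(x_2)+\dots+f(x_k)
\quad\text{whenever } x_1\geq\dots\geq x_k,
\end{equation}
and the one-variable functions $u$, $f$ and $u-f$ are nonnegative,
nondecreasing and zero at $0$.
\end{definition}

The main theorem of \cite{OW15}, which is Theorem~\ref{thm:1} below,
says that only SPR utilities make the rule optimal for all costs and
distributions. The proof given there has four stages.\footnote{All
comparisons and section references are to the arXiv version of
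\cite{OW15}.} A two-box example establishes an invariance property
after every history (Assumption~\ref{ass:2} below). This is used to
decompose $u$ as $\sum_\ell f_\ell(x_\ell)$, with one function for each
rank. Two three-box examples then give $f_2=f_3$, according as $f_3$
vanishes or not, and one of these needs random prizes. Finally the
argument is carried to higher ranks by opening free boxes beforehand.

In Section~\ref{sec:nec} we aim instead at the inequality
$\D{x}{a}\geq\D{x}{x}$, for arbitrary $a$. When $a$ is a single prize
it comes from Olszewski and Weber's two-box example, which we need only
at the empty history. The new observation is that this case at once
implies the general one. It shows that a box with prize $x$ and cost
below $\D{x}{x}$ has infinite reservation value, so the rule may open
that box first even when all of $a$ is available for nothing. Free
boxes and infinite reservation values also appear in \cite{OW15}. Used
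in this way they make the invariance property, the decomposition by
rank, the case distinction and the random prizes all unnecessary.

Short proofs that Weitzman's own rule is optimal have been given by
Kleinberg, Waggoner and Weyl \cite{KWW16} and by Choi \cite{Choi26};
these concern the opposite implication. Choi also derives necessary
conditions in a model of bundle search, for a different index, and
uses deterministic problems to show that a uniformly optimal index
rule of any kind requires gross substitutes. We use none of these
results. In Section~\ref{sec:suf} we complete the answer to Question~1
by proving the sufficiency theorems of \cite{OW15}. For that part we
claim only a compact arrangement of known ideas.

\section{Necessary conditions for strong optimality of the rule}
\label{sec:nec}

In this section put
\[
f(x)=\D{x}{x}=u(x,x)-u(x).
\]
The lemma says that a prize never adds less than it would add to a
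copy of itself.

\begin{lemma}\label{lem:1}
Let $u$ satisfy Assumption~\ref{ass:1}, and let the rule be optimal
for all costs whenever the prizes are deterministic. Then for every
prize $x$ and every vector $a$,
\begin{equation}\label{eq:key}
\D{x}{a}\geq f(x).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $f(x)>0$. Let box 1 hold the prize $x$ and have any cost
$c$ with $0<c<f(x)$. For $y\leq x$ we have $\D{x}{y}\geq f(x)>c$ by
\eqref{eq:dim}, so the initial reservation value of box 1 exceeds $x$.

(i) \emph{The vector $a$ is a single prize $y$.} Offer box 1 together
with a box 2 that holds $y$ and costs $\D{y}{x}$. By \eqref{eq:res}
the initial reservation value of box 2 is at most $x$, so the rule
opens box 1 first. Box 2 then costs exactly what it adds, so the rule
earns $u(x)-c$ whether or not it goes on. Opening box 2 alone earns
\[
u(y)-\D{y}{x}=u(x)-\D{x}{y}.
\]
Since the rule is optimal, $\D{x}{y}\geq c$. Let $c\uparrow f(x)$.

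(ii) \emph{The vector $a$ is arbitrary.} By (i), $\D{x}{y}\geq f(x)>c$
for every $y$. Hence box 1 has initial reservation value $\infty$, and
the rule may open it first whatever else is offered. Offer it together
with boxes of cost $0$ that hold the entries of $a$. Starting with box
1 earns at most $u(a,x)-c$. Opening just the free boxes earns
$u(a)$. Since the rule is optimal, $\D{x}{a}\geq c$. Let
$c\uparrow f(x)$.
\end{proof}

\begin{theorem}[Olszewski and Weber]\label{thm:1}
Let $u$ satisfy Assumption~\ref{ass:1}. If the generalized Pandora's
rule is optimal for all costs $c_i$ and distributions $F_i$, then $u$
is SPR.
\end{theorem}

\begin{proof}
If some entry of $a$ is at least $x$, then $\D{x}{a}\leq f(x)$ by
\eqref{eq:dim}, and so $\D{x}{a}=f(x)$ by \eqref{eq:key}. Adding the
prizes one at a time, from greatest to least, gives \eqref{eq:spr}.

For $x\leq y$, \eqref{eq:key} and \eqref{eq:spr} give
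\[
f(x)\leq\D{x}{y}\leq\D{y}{y}=f(y),
\qquad
u(x)+f(y)\leq u(x,y)=u(y)+f(x).
\]
Thus $f$ and $u-f$ are nondecreasing, as is $u$. All three vanish at
$0$, and so are nonnegative.
\end{proof}

\paragraph{Remark.} The proof uses less than the hypothesis of
Theorem~\ref{thm:1}. It needs only deterministic prizes, and only the
version of the rule that breaks ties in favour of the lowest-numbered
box. Strictly positive costs suffice too: add $\epsilon$ to the cost of
every box except box 1, and let $\epsilon\downarrow0$ in the resulting
inequalities. If the number of boxes is fixed at $n\geq2$, pad the two
problems with boxes holding $0$, which the rule never opens. This gives
\eqref{eq:spr} for all $k\leq n$, that is, for every vector Pandora can
collect.

\section{Sufficient conditions for optimality of the rule}
\label{sec:suf}

Nothing in this section is needed for Theorem~\ref{thm:1}. We recall
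two further assumptions and two theorems from \cite{OW15}.

\begin{assumption}\label{ass:2}
For all $a$ and $x$, the marginal utility $\D{x}{a,y}$ is the same for
every $y\geq x$.
\end{assumption}

\begin{assumption}[ORD]\label{ass:3}
After any history, with prizes $a$, unopened boxes $i$ and $j$ satisfy
$x_i^*(a)\geq x_j^*(a)$ if and only if
$x_i^*(\varnothing)\geq x_j^*(\varnothing)$.
\end{assumption}

\begin{theorem}[Olszewski and Weber]\label{thm:2}
For an SPR utility, the generalized Pandora's rule is optimal for all
costs and distributions.
\end{theorem}

\begin{theorem}[Olszewski and Weber]\label{thm:3}
The generalized Pandora's rule is optimal in every problem that
satisfies Assumptions \ref{ass:1}, \ref{ass:2} and \ref{ass:3}.
\end{theorem}

Suppose $Eu(x_i^o)=\infty$ for some $i$. Since
$\D{x}{a}\geq u(x)-u(a)$, box $i$ always has reservation value
$\infty$. The rule is then sure to open it, and has infinite expected
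reward. So we assume from now on that every $Eu(x_i^o)$ is finite.

Call a numbering of the boxes \emph{consistent} if, after every
history, $x_i^*(a)\geq x_j^*(a)$ for all unopened boxes $i<j$. Both
theorems follow from the next lemma, which is proved in
Appendix~\ref{app:A}.

\begin{lemma}\label{lem:2}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let the numbering
be consistent. After any history it is optimal to open the
lowest-numbered unopened box if its reservation value is positive, and
otherwise to stop.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:2} and \ref{thm:3}]
We claim that in both settings Assumption~\ref{ass:2} holds, and that
\begin{itemize}
\item[(a)] every numbering in nonincreasing order of initial
reservation values is consistent;
\item[(b)] any box that the rule may open has the greatest initial
reservation value among the unopened boxes.
\end{itemize}
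For Theorem~\ref{thm:3} this is immediate from the hypotheses. If $u$
is SPR then, with $g=u-f$ and $\max\varnothing=0$,
\[
\D{x}{a}=f(x)+\bigl(g(x)-g(\max a)\bigr)^+ .
\]
This implies Assumption~\ref{ass:2}. It also shows that $x_i^*(a)$
equals $x_i^*(\varnothing)$ when $x_i^*(\varnothing)>\max a$, and is
$0$ otherwise. Hence (a) and (b) hold.

By (a) and (b), each action allowed by the rule is the action that
Lemma~\ref{lem:2} prescribes for some consistent numbering. So each is
optimal, and by backward induction so is the rule.
\end{proof}

\subsection{Application: the role of ties}\label{sec:ties}

Part (ii) of the proof of Lemma~\ref{lem:1} uses an infinite
reservation value, and possibly a tie. The following example shows
that no proof of Theorem~\ref{thm:1} can avoid either.

\paragraph{Example 1.} Let $u(a)$ be the sum of the two greatest
entries of $a$, missing entries being counted as $0$. This is not SPR,
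since $u(1)=1$ and $u(1,1)=u(1,1,1)=2$. If $s(a)$ denotes the second
greatest entry, then $\D{x}{a}=(x-s(a))^+$. The increments of this
expression in $x$ are nonincreasing in $a$, so $u$ is submodular and
Assumption~\ref{ass:1} holds. For $y\geq x$ we have
$\D{x}{a,y}=(x-\max a)^+$, so Assumption~\ref{ass:2} holds.

Let $z_i=\min\{z\geq0: E(x_i^o-z)^+\leq c_i\}$ be Weitzman's
reservation value. Then $x_i^*(a)$ is the least $y$ with
$s(a,y)\geq z_i$. Numbering the boxes in nonincreasing order of $z_i$
is therefore consistent. By Lemma~\ref{lem:2}, the rule is optimal for
all costs and distributions provided ties are broken in favour of the
greatest $z_i$. (This is the known policy for selecting two prizes;
see \cite{Singla18} and \cite[Section 2.2]{Choi26}.) So
Theorem~\ref{thm:1} would fail if ties could be broken favourably.

Furthermore, $\D{x}{y}=x$ for a single prize $y$, so every initial
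reservation value is $0$ or $\infty$. If all are finite the rule stops
at once, which is optimal by Lemma~\ref{lem:2}. So Theorem~\ref{thm:1}
would also fail if only boxes with finite reservation values were
admitted.

\section{Conclusions}

The form of the utility is already forced by the first move of the
rule in deterministic problems. The two parts of Lemma~\ref{lem:1}
exclude different utilities. Part (i) excludes those, such as
$\sqrt{x_1+\dots+x_k}$, for which a prize loses value as a better prize
grows. Part (ii) excludes those, such as Example~1, for which it loses
value as better prizes become more numerous.

Olszewski and Weber \cite[Appendix D]{OW15} conjecture that
Theorem~\ref{thm:1} survives a restriction to finite reservation
values, at least under mild further conditions on $u$. Example~1 shows
that some further condition is needed. We leave open which conditions
are enough.

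\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:2}}\label{app:A}

We condense the interchange argument of \cite[Appendix E]{OW15}, a
method that goes back to \cite{Weit79}. As in Choi's regret comparison
\cite{Choi26}, each of two orders is measured against the policy of
opening both boxes, and the two differences turn out to have a common
symmetric kernel.

\begin{proof}
Let $G_i(a)=E\,\D{x_i^o}{a}-c_i$ be the net gain from opening box $i$
and then stopping. By \eqref{eq:dim}, $0\leq\D{x}{a}\leq u(x)$. So all
expectations below are finite, and $G_i(a,y)$ is continuous in $y$ by
dominated convergence. It is also nonincreasing in $y$, whence
\begin{equation}\label{eq:thr}
x_i^*(a,y)=0\iff G_i(a,y)\leq0\iff y\geq x_i^*(a).
\end{equation}
By \eqref{eq:dim} again, a reservation value that has reached $0$
stays there.

We use induction on the number of unopened boxes, the case of none
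being trivial. Let $a$ be the prizes found, let $k$ be the
lowest-numbered unopened box, and put $t=x_k^*(a)$. By consistency no
reservation value exceeds $t$. So by \eqref{eq:thr} and the inductive
hypothesis,
\begin{equation}\label{eq:stop}
\text{it is optimal to stop once a further prize of at least $t$ has
been found.}
\end{equation}
Let $V_i$ be the expected reward, ignoring past costs, from opening
box $i$ next and then continuing optimally.

If $t=0$, then \eqref{eq:stop} gives $V_i=u(a)+G_i(a)\leq u(a)$ for
every unopened $i$, and stopping is optimal. If $t>0$, then
$V_k\geq u(a)+G_k(a)>u(a)$. It remains to show in this case that
$V_k\geq V_\ell$ for every other unopened box $\ell$.

Let $W$ be the expected reward from opening both $k$ and $\ell$ and
then continuing optimally. After opening $\ell$ it is optimal, by
\eqref{eq:thr} and the inductive hypothesis, to stop if
$x_\ell^o\geq t$ and otherwise to open $k$. After opening $k$ it is
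feasible to stop if $x_k^o\geq t$ and otherwise to open
$\ell$. Comparing each of these with $W$, and using \eqref{eq:stop}, we
obtain
\[
V_\ell-W=-E\bigl[G_k(a,x_\ell^o)\,1\{x_\ell^o\geq t\}\bigr],
\qquad
V_k-W\geq-E\bigl[G_\ell(a,x_k^o)\,1\{x_k^o\geq t\}\bigr].
\]
If $t=\infty$ both right-hand sides vanish and we are done. Otherwise
$G_k(a,t)=0$ by continuity, and $G_\ell(a,t)\leq0$ by
\eqref{eq:thr}. Hence, by independence,
\[
V_\ell-W=E\,K(x_k^o,x_\ell^o),\qquad V_k-W\geq E\,K(x_\ell^o,x_k^o),
\]
where
\[
K(x,y)=\bigl[\D{x}{a,t}-\D{x}{a,y}\bigr]\,1\{y\geq t\}.
\]
It suffices to check that $K$ is symmetric. By
Assumption~\ref{ass:2}, $K(x,y)=0$ unless both $x\geq t$ and
$y\geq t$. When both hold, Assumption~\ref{ass:2} gives
$u(a,x,t)=u(a,x)+\D{t}{a,t}$, so that
\[
K(x,y)=u(a,x)+u(a,y)-u(a,x,y)+\D{t}{a,t}-u(a,t).
\]
This is symmetric in $x$ and $y$, and therefore $V_k\geq V_\ell$.
\end{proof}

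\end{document}
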